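# UNIVERSALLY SOLVABLE MONOTONE VARIATIONAL INEQUALITIES IN REFLEXIVE SPACES AND THE BOUNDEDNESS OF HYBRID VISCOSITY-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for hybrid viscosity-like methods assume that the variational inequality is consistent and that the approximations stay bounded. We determine the operators for which these assumptions are automatic, whatever the constraint. Let $\Gamma$ be a maximal monotone operator on a reflexive Banach space, whose domain has nonempty interior $\Omega$, and which does not vanish identically on $\Omega$. We prove that its variational inequality is solvable on every closed convex set meeting $\Omega$ if and only if two conditions hold. First, every half-line in $\Omega$ contains a zero of $\Gamma$ or a point where $\Gamma$ has a positive component along the half-line. Second, $\Gamma$ satisfies a weak coercivity inequality on one affine subspace of finite codimension. In that case $\Gamma+A$ has a zero for every maximal monotone $A$ with a zero in $\Omega$. For the Hilbert space operators $\mu F-\gamma V$ of Ceng, Ansari and Ho, under their parameter conditions, the same property is equivalent to boundedness of their implicit scheme, and to boundedness of their explicit scheme, for all nonexpansive constraint mappings with a fixed point.

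*2020 Mathematics Subject Classification*: 47J20, 47H05, 47H09, 65J15.

*Key words and phrases*: Monotone variational inequality, Existence of solutions, Coercivity, Nonexpansive mapping, Hybrid viscosity-like approximation.

## 1. INTRODUCTION

Let $X$ be a real reflexive Banach space, $\Gamma:X\to 2^{X^*}$ a monotone operator, and $C\subset X$ a closed convex set. We write $VI(\Gamma,C)$ for the problem of finding $z\in C$ and $z^*\in\Gamma z$ with

$$\langle z^*,c-z\rangle\ge 0,\quad\forall c\in C.\tag{1.1}$$

The classical existence theorems [5, 11] require that $C$ be bounded or that $\Gamma$ be coercive. Hierarchical fixed point problems need not be of either kind.

In 2001, Yamada [22] solved $VI(F,\mathrm{Fix}(T))$ in a Hilbert space $H$, for $F$ $\kappa$-Lipschitzian and $\eta$-strongly monotone. The nonexpansive mapping $T$ only needs to have a fixed point. Moudafi and Maingé [15] and Lu, Xu and Yin [12] later replaced $F$ by $I-V$, with $V$ nonexpansive. In 2011, Ceng, Ansari and Ho [6] joined the two settings by means of the *generalized complement*

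$$\Gamma=\mu F-\gamma V,\qquad 0<\mu<2\eta/\kappa^2,\qquad 0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.\tag{1.2}$$

With a contraction $f$ they formed the mappings

$$W_{s,t}=s\gamma[tf+(1-t)V]+(I-s\mu F)T,\tag{1.3}$$

and studied the schemes $z_{s,t}=W_{s,t}z_{s,t}$ and $z_{n+1}=W_{\lambda_n,\alpha_n}z_n$.

Their results use three hypotheses that Yamada did not need. Proposition 3.1 of [6] assumes that $W_{s,0}$ has fixed points which stay bounded as $s\to0$. Theorems 3.3 and 4.1 of [6] assume that $VI(\Gamma,\mathrm{Fix}(T))$ has a solution. Theorem 4.1 also assumes that $\{z_n\}$ is bounded. This suggests the following question.

*For which generalized complements are these hypotheses automatically satisfied, for every $T$ with a fixed point?*

Every nonempty closed convex set is a fixed point set. The question therefore includes that of finding the operators whose variational inequality is solvable on all such sets.

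Converses of the existence theorems are known in special cases. Ray [17] showed that only the bounded closed convex subsets of a Hilbert space have the fixed point property for nonexpansive mappings. The result closest to ours is due to Ernst, Théra and Zălinescu [9]. They proved that a nonconstant continuous convex function on a reflexive space, which has a minimizer, attains its infimum on every nonempty closed convex set if and only if its nonempty level sets are slice-continuous. This notion extends the continuous sets of Gale and Klee [10]. Ernst and Théra [8] characterized the bounded linear operators on an infinite-dimensional Hilbert space whose variational inequalities are solvable on all bounded closed convex sets. For one fixed set, the relation between coercivity and solvability is studied in [7]. We know of no earlier characterization for nonlinear operators without a potential, where there are no level sets to work with.

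In Section 3 we give one for all maximal monotone operators on a reflexive space whose domain has nonempty interior, the constraint sets being required to meet that interior. In Section 4 we return to (1.2). Under the parameter conditions of [6], and with no error bound on $T$, we show that the three hypotheses become equivalent when demanded for all $T$. They then amount to one condition on the approximate zeros of $\Gamma$. In Section 5 we determine the nonexpansive mappings of $H$ that preserve the existence of fixed points under averaging. We also show that a classical coercivity condition is necessary in finite dimension but not in $\ell^2$.

## 2. PRELIMINARIES

Throughout, $X\neq\{0\}$ is a real reflexive Banach space and $H\ne\{0\}$ is a real Hilbert space. Weak convergence is denoted by $\rightharpoonup$, the graph of $A$ by $G(A)$, and the normal cone operator of $C$ by $N_C$. Thus (1.1) reads $0\in\Gamma z+N_Cz$. The duality mapping is $Jx=\{\xi\in X^*:\langle\xi,x\rangle=\|x\|^2=\|\xi\|^2\}$.

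**Lemma 2.1** (see [18, 19, 20]; for (iv), Kenderov's theorem, see [16, Section 2]). *Let $\Gamma$ and $A$ be maximal monotone on $X$, and suppose that $\Omega=\operatorname{int}\operatorname{dom}\Gamma\neq\emptyset$.*

(i) *$\Omega$ is convex, $\operatorname{dom}\Gamma\subset\overline\Omega$, and $\Gamma$ is locally bounded on $\Omega$. The set $\Gamma^{-1}(0)$ is closed and convex, and $G(\Gamma)$ is sequentially closed in the norm $\times$ weak topology.*

(ii) *If $\operatorname{dom}A$ meets $\Omega$, then $\Gamma+A$ is maximal monotone.*

(iii) *$A+kJ(\cdot-y)$ is surjective for all $k>0$ and $y\in X$. If $\operatorname{dom}A$ is bounded, then $A$ is surjective.*

(iv) *$\Gamma$ is single-valued on a dense subset of $\Omega$.*

We use two elementary facts about the open convex set $\Omega$. If $x\in\Omega$ and $y\in\overline\Omega$, then $[x,y)\subset\Omega$. If $\overline\Omega$ contains a half-line with direction $u$, then $\Omega+\mathbb R_+u\subset\Omega$.

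The next lemma is a standard property of resolvents.

**Lemma 2.2.** *Let $A$ be maximal monotone and $y\in\overline{\operatorname{conv}}\operatorname{dom}A$. There are $(a_k,a_k^*)\in G(A)$ with*

$$a_k\to y,\qquad\|a_k^*\|=k\|y-a_k\|,\qquad\langle a_k^*,y-a_k\rangle=k\|y-a_k\|^2.$$

*Proof.* By Lemma 2.1(iii) there are $(a_k,a_k^*)\in G(A)$ with $a_k^*=-k\xi_k$ and $\xi_k\in J(a_k-y)$. For $(a,a^*)\in G(A)$, monotonicity gives

$$\|a_k-y\|^2\le\langle\xi_k,a-y\rangle+k^{-1}\langle a^*,a-a_k\rangle.$$

Hence $\|\xi_k\|=\|a_k-y\|$ is bounded by some $L$. Averaging these inequalities, we get $\limsup\|a_k-y\|^2\le L\|a-y\|$ for every $a\in\operatorname{conv}\operatorname{dom}A$. So $a_k\to y$. ∎

An operator $B:H\to H$ is *$\beta$-cocoercive*, $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$.

**Lemma 2.3** (see [3] for (i) and (ii), and [21, Lemma 3.1] for (iii)).

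(i) *If $T:H\to H$ is nonexpansive, then $I-T$ is $\frac12$-cocoercive and $\mathrm{Fix}(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x=Tx$.*

(ii) *A continuous monotone $B:H\to H$ is maximal monotone. A point $z\in C$ solves $VI(B,C)$ if and only if $\langle By,y-z\rangle\ge0$ for all $y\in C$.*

(iii) *With $F,\mu,\tau$ as in (1.2) and $0<s\le1$, the mapping $I-s\mu F$ is $(1-s\tau)$-Lipschitzian.*

**Lemma 2.4** ([21, Lemma 2.1]). *Let $q_n\ge0$, $\gamma_n\in[0,1]$ and $\sum\gamma_n=\infty$. If $q_n\le(1-\gamma_n)q_{n-1}+o(\gamma_n)$, then $q_n\to0$.*

**Lemma 2.5.** *Let $B$ be $\beta$-cocoercive, with $Bz=0$. Let $y_n=x+r_ne_n$, where $r_n\to\infty$, $\|e_n\|=1$ and $e_n\rightharpoonup u$. Put $\ell=\liminf\langle By_n,e_n\rangle$. Then $\langle Bw,u\rangle\le\ell$ for every $w\in H$. In particular $\ell\ge0$. If $\ell=0$, then $B$ vanishes on $z+\mathbb R_+u$.*

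*Proof.* With $d=\|By_n-Bw\|$ we have

$$\langle By_n-Bw,y_n-x\rangle\ge\beta d^2-d\|w-x\|\ge-\|w-x\|^2/(4\beta).$$

Dividing by $r_n$ gives the first claim, and $w=z$ gives $\ell\ge0$. If $\ell=0$ and $t\ge0$, then $\beta\|B(z+tu)\|^2\le t\langle B(z+tu),u\rangle\le0$. ∎

## 3. UNIVERSALLY SOLVABLE MONOTONE OPERATORS

In this section $\Gamma$ is maximal monotone on $X$, with $\Omega=\operatorname{int}\operatorname{dom}\Gamma\ne\emptyset$ and $Z=\Gamma^{-1}(0)$. We call $\Gamma$ *universally solvable* if $VI(\Gamma,C)$ has a solution for every closed convex $C$ meeting $\Omega$. An operator that vanishes on $\Omega$ has this property trivially.

A half-line $x+\mathbb R_+u\subset\Omega$, $u\neq0$, is *ascending* if $\langle y^*,u\rangle>0$ for some point $y$ on it and some $y^*\in\Gamma y$. By monotonicity, the same inequality then holds at all later points, for all values of $\Gamma$. Consider two conditions.

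**(L)** Every half-line in $\Omega$ that is not ascending meets $Z$.

**(K)** There are $x_0\in\Omega$, a closed subspace $M$ of finite codimension, and $R,\delta>0$ such that

$$\langle y^*,y-x_0\rangle\ge\delta\quad\text{whenever }(y,y^*)\in G(\Gamma),\ y\in x_0+M,\ \|y-x_0\|\ge R.$$

In finite dimension (K) always holds, with $M=\{0\}$.

**Theorem 3.1.** *Suppose that $\Gamma$ does not vanish identically on $\Omega$. The following are equivalent.*

(i) *$\Gamma$ is universally solvable.*

(ii) *$\Gamma+A$ has a zero for every maximal monotone $A$ that has a zero in $\Omega$.*

(iii) *$\Gamma$ satisfies* (L) *and* (K).

The proof uses one lemma for each of the two conditions.

**Lemma 3.2.** *Assume* (K). *Let $x\in\Omega$ and $(y_n,y_n^*)\in G(\Gamma)$, where $y_n=x+r_ne_n$, $r_n\to\infty$, $\|e_n\|=1$ and $e_n\rightharpoonup0$. Then $\liminf\langle y_n^*,e_n\rangle>0$.*

*Proof.* After a translation, $x_0=0$. Let $\pi$ be a bounded projection onto $M$ and let $E=\ker\pi$. Since $\dim E<\infty$, the vectors $g_n=e_n-\pi e_n\in E$ tend to $0$ in norm. Put

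$$a_n=2R\pi e_n\in M,\qquad\sigma_n=2R/r_n.$$

Then $\|a_n\|\to2R$ and $a_n-\sigma_ny_n=-2Rg_n-\sigma_nx\to0$. So for large $n$ the point $a_n$ is a proper convex combination of $y_n$ and a point close to $0$, and hence $a_n\in\Omega$. Choose $a_n^*\in\Gamma a_n$. By (K), $\langle a_n^*,a_n\rangle\ge\delta$ for large $n$.

Write $\sigma_n(y_n-a_n)=a_n+h_n$, so that $h_n\to0$. Let $L$ bound $\Gamma$ near $0$, and fix $k\ge1$. Monotonicity between $a_n$ and $-kh_n$ gives $\langle a_n^*,a_n+kh_n\rangle\ge-3RL$ for large $n$. Hence

$$\langle a_n^*,a_n+h_n\rangle\ge(1-1/k)\delta-3RL/k$$

for large $n$. As $k$ is arbitrary,

$$\liminf r_n^{-1}\langle a_n^*,y_n-a_n\rangle\ge\delta/(2R).\tag{3.1}$$

Choose $\theta\in(0,1)$ with $b=x/(1-\theta)\in\Omega$, and put $b_n=b+2R\theta(1-\theta)^{-1}g_n$. Then

$$\theta a_n+(1-\theta)b_n=x+2R\theta e_n.$$

Fix finitely many $p_i\in\Omega\cap(b+E)$ whose convex hull is a neighbourhood of $b$ in $b+E$, and fix $p_i^*\in\Gamma p_i$. For large $n$, $b_n$ is a convex combination $\sum_i\omega_{n,i}p_i$. Averaging the monotonicity inequalities between $y_n$ and the points $a_n,p_i$, we obtain

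$$(r_n-2R\theta)\langle y_n^*,e_n\rangle\ge\theta\langle a_n^*,y_n-a_n\rangle+(1-\theta)\sum_i\omega_{n,i}\langle p_i^*,y_n-p_i\rangle.$$

The last sum is $o(r_n)$ because $e_n\rightharpoonup0$. Now (3.1) gives $\liminf\langle y_n^*,e_n\rangle\ge\theta\delta/(2R)$. ∎

**Lemma 3.3.** *Assume* (L). *If $x+\mathbb R_+u\subset\Omega$ is not ascending, then $x+tu\in\operatorname{int}Z$ for all large $t$.*

*Proof.* Applying (L) to the tails of the half-line, we find zeros $x+t_nu$ with $t_n\to\infty$. Since $Z$ is closed and convex, $Z+\mathbb R_+u\subset Z$. For $(a,a^*)\in G(\Gamma)$ we have $\langle a^*,a-x-t_nu\rangle\ge0$, so $\langle a^*,u\rangle\le0$. Thus no half-line with direction $u$ is ascending.

By (L), the increasing closed convex sets $Z-nu$ cover $\Omega$. By Baire's theorem, one of them has an interior point $x_1\in\Omega$. Write $x$ as a proper convex combination of $x_1$ and some $x_2\in\Omega$. For large $t$, the set $Z-tu$ contains $x_2$ and a neighbourhood of $x_1$. It therefore contains a neighbourhood of $x$. ∎

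*Proof of Theorem 3.1.* Taking $A=N_C$ shows that (ii) implies (i). Three steps remain.

(1) Statement (i) implies (L).

(2) Statement (i) implies (K).

(3) Conditions (L) and (K) imply (ii).

**Proof of (1).** Suppose that $x+\mathbb R_+u\subset\Omega$ is not ascending and misses $Z$. By (i), every half-line $x'+\mathbb R_+u$ with $x'\in\Omega$ carries a solution $(b,b^*)$ of (1.1), and such a solution has $\langle b^*,u\rangle\ge0$. We first show that

$$\langle a^*,u\rangle\le0,\quad\forall(a,a^*)\in G(\Gamma).\tag{3.2}$$

Choose $\theta>0$ with $x'=x-\theta(a-x)\in\Omega$, and let $b=x'+\sigma u$ and $b^*$ be as above. For large $t$, take $y=x+tu$ and $y^*\in\Gamma y$. Monotonicity gives

$$\theta\langle a^*,y-a\rangle+\langle b^*,y-b\rangle\le\big((1+\theta)t-\sigma\big)\langle y^*,u\rangle\le0.$$

Divide by $t$ and let $t\to\infty$. Then $\theta\langle a^*,u\rangle\le-\langle b^*,u\rangle\le0$, which is (3.2).

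Let $(p,\nu)$ be a solution on $x+\mathbb R_+u$. Then $\langle\nu,u\rangle=0$ and $\nu\neq0$. Choose $v$ with $\langle\nu,v\rangle=1$. The vectors $u,v$ are independent, and

$$C=\{p+tu+sv:\ t>0,\ st\ge1\}$$

is closed and convex. It contains points of $\Omega$, namely $p+s^{-1}u+sv$ for small $s>0$.

Let $z=p+tu+sv\in C$ and $z^*\in\Gamma z$. Monotonicity between $z$ and $p$ gives $t\langle z^*,u\rangle+s\langle z^*,v\rangle\ge s$. By (3.2), $\langle z^*,v\rangle\ge1$. The point $c=p+2tu+(s/2)v$ lies in $C$, and $\langle z^*,c-z\rangle\le-s/2<0$. So $VI(\Gamma,C)$ has no solution, contrary to (i).

**Proof of (2).** Suppose that (K) fails. Then, for every $q\in\Omega$, every closed subspace $M$ of finite codimension and all $R,\delta>0$, there are $w\in M$ and $c^*\in\Gamma(q+w)$ with

$$q+w\in\Omega,\qquad\|w\|\ge R,\qquad\langle c^*,w\rangle<\delta.\tag{3.3}$$

Indeed, the negation of (K) provides $w\in M$ with $\|w\|\ge R$ and $y^*\in\Gamma(q+2w)$ with $\langle y^*,w\rangle<\delta$. Then $q+w\in\Omega$, and every $c^*\in\Gamma(q+w)$ satisfies $\langle c^*,w\rangle\le\langle y^*,w\rangle$.

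There is $p\in\Omega$ with $\Gamma p=\{\nu\}$ and $\nu\ne0$. Otherwise Lemma 2.1(i) and (iv) give $\Omega\subset Z$, and monotonicity forces $\Gamma$ to vanish on $\Omega$. By Lemma 2.1(i), if $(a_n,a_n^*)\in G(\Gamma)$ and $a_n\to p$, then $a_n^*\rightharpoonup\nu$. Fix $v$ with $\langle\nu,v\rangle=1$.

We construct points $c_k=p+\varepsilon_kv+w_k\in\Omega$, values $c_k^*\in\Gamma c_k$ and functionals $\phi_k\in X^*$ by induction on $k\ge1$, starting from $\varepsilon_0=1$. At stage $k$, put

$$\beta=\varepsilon_{k-1}/8,\qquad Q=\{v,-v\}\cup\{c_j-p:j<k\}.$$

Choose $\varepsilon_k\in(0,\beta]$ and $\theta\in(0,1)$ so small that $q=p+\varepsilon_kv$ and the points $q-\theta h$, $h\in Q$, lie in $\Omega$, and that there are $a_h^*\in\Gamma(q-\theta h)$ with

$$\langle a_h^*,h\rangle\ge\langle\nu,h\rangle-\beta/2.$$

Let $E=\operatorname{span}\{v,w_1,\dots,w_{k-1}\}$. Intersect a closed complement of $E$ with the kernels of $\nu$, of the $a_h^*$, and of $c_j^*$ and $\phi_j$ for $j<k$. This gives a closed subspace $M$ of finite codimension. For some $m>0$ we have $d(w,E)\ge m\|w\|$ on $M$.

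Apply (3.3) with $R=2^k/m$ and $\delta=\theta\beta/2$ to obtain $w_k$ and $c_k^*$. By the Hahn–Banach theorem there is $\phi_k$ vanishing on $E$, with $\langle\phi_k,w_k\rangle=1$ and $\|\phi_k\|\le2^{-k}$. This completes stage $k$.

For $h\in Q$, monotonicity gives $\langle c_k^*-a_h^*,w_k+\theta h\rangle\ge0$. Since $\langle a_h^*,w_k\rangle=0$, it follows that

$$\langle c_k^*,h\rangle\ge\langle\nu,h\rangle-\beta.$$

In particular $0\le\langle c_k^*,v\rangle\le2$. Also $\langle\nu,c_j-p\rangle=\varepsilon_j$, and $\langle c_k^*,w_j\rangle=0$ for $j>k$. Therefore

$$\begin{aligned}\langle c_k^*,c_j-c_k\rangle&\ge(\varepsilon_j-\beta)-2\varepsilon_k-\beta\ge\varepsilon_j/2&&(j<k),\\ \langle c_k^*,c_j-c_k\rangle&=(\varepsilon_j-\varepsilon_k)\langle c_k^*,v\rangle-\langle c_k^*,w_k\rangle\ge-1&&(j>k).\end{aligned}\tag{3.4}$$

For fixed $k$, these numbers form a bounded sequence in $j$.

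Let $C=\overline{\operatorname{conv}}\{c_k:k\ge1\}$. For $z\in C$ put $t_j=\langle\phi_j,z-p\rangle$. By construction $\langle\phi_j,c_k-p\rangle$ equals $1$ if $j=k$ and $0$ otherwise. So on the convex hull of the $c_k$ we have

$$t_j\ge0,\qquad\sum_jt_j=1,\qquad\langle c_k^*,z-c_k\rangle=\sum_jt_j\langle c_k^*,c_j-c_k\rangle.$$

These relations extend to $C$ by continuity, because $\sum\|\phi_j\|<\infty$. By (3.4),

$$\langle c_k^*,z-c_k\rangle\ge\tfrac12\sum_{j<k}t_j\varepsilon_j-\sum_{j>k}t_j,$$

which is positive for large $k$. For such $k$, every $z^*\in\Gamma z$ satisfies $\langle z^*,c_k-z\rangle\le\langle c_k^*,c_k-z\rangle<0$. Thus $VI(\Gamma,C)$ has no solution although $C$ meets $\Omega$. This contradicts (i).

**Proof of (3).** Let $0\in Ax$ with $x\in\Omega$, and suppose that $\Gamma+A$ has no zero. Let $B_n$ be the closed ball with centre $x$ and radius $n$. By Lemma 2.1(ii) and (iii), there are $z_n\in B_n$, $z_n^*\in\Gamma z_n$ and $\xi_n\in N_{B_n}z_n$ with $-z_n^*-\xi_n\in Az_n$.

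Necessarily $\xi_n\ne0$. So $z_n=x+ne_n$ with $\|e_n\|=1$ and $\langle\xi_n,e_n\rangle>0$. Monotonicity of $A$ gives

$$\langle z_n^*,z_n-x\rangle<0.\tag{3.5}$$

Along a subsequence $e_n\rightharpoonup u$, and $u\ne0$ by Lemma 3.2.

If $(a,\zeta)\in G(\Gamma+A)$ and $a\in B_n$, then $\langle\zeta,a-z_n\rangle\ge\langle-\xi_n,a-z_n\rangle\ge0$. Dividing by $n$, we find

$$\langle\zeta,u\rangle\le0\quad\text{for all }\zeta\text{ in the range of }\Gamma+A.\tag{3.6}$$

Fix $t>0$. The point $y=x+tu$ is a weak limit of points $x+te_n\in[x,z_n]$. It therefore lies in $\overline\Omega$ and in $\overline{\operatorname{conv}}\operatorname{dom}A$. As $t$ is arbitrary, $x+\mathbb R_+u\subset\Omega$.

Take $(a_k,a_k^*)$ from Lemma 2.2. Since $\langle a_k^*,a_k-x\rangle\ge0$, we have $t\langle a_k^*,u\rangle\ge k\|y-a_k\|^2$. For large $k$ the point $a_k$ lies in $\Omega$, and (3.6) gives

$$t\langle g_k^*,u\rangle+k\|y-a_k\|^2\le0,\quad\forall g_k^*\in\Gamma a_k.\tag{3.7}$$

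A weak cluster point $y^*$ of such $g_k^*$ belongs to $\Gamma y$ and satisfies $\langle y^*,u\rangle\le0$. This holds for every $t>0$, so the half-line is not ascending.

By Lemma 3.3 we may now choose $t$ with $y\in\operatorname{int}Z$. For large $k$ we can then take $g_k^*=0$ in (3.7). It follows that $a_k=y$, and hence $a_k^*=0$. So $y$ is a common zero of $\Gamma$ and $A$, a contradiction. ∎

**Remark 3.4.** Step (1) uses only sets of dimension at most two. Step (3) uses (K) only to obtain $u\neq0$, which is automatic when $A=N_C$ with $C$ finite-dimensional. Hence (L) is equivalent to solvability on all finite-dimensional closed convex sets meeting $\Omega$, and it suffices to test planar ones. Condition (K) is a separate requirement: an injective compact positive self-adjoint operator on $\ell^2$ satisfies (L) but not (K).

**Remark 3.5.** Step (3) follows the recession method of [2] and [1], and the exclusion of weakly null directions in Lemma 3.2 is a compactness condition of the kind used there. For related conditions on sets, see [13]. The set in Step (1) is the familiar convex set with an asymptote. For the subdifferential of a continuous convex function, Theorem 3.1 gives another form of the characterization in [9].

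## 4. IMPLICIT AND EXPLICIT HYBRID VISCOSITY-LIKE METHODS

Let $F,V:H\to H$ and $\mu,\gamma,\Gamma$ be as in (1.2), and let $f:H\to H$ be a $\rho$-contraction. The operator $\Gamma$ is cocoercive. To see this, note that $\kappa\ge\eta$ gives $\tau\le\mu\eta$, with equality only if $\kappa=\eta$. If $\gamma<\mu\eta$, then $\Gamma$ is strongly monotone and Lipschitzian. If $\gamma=\mu\eta$, then $\kappa=\eta$, so $F=\eta I+F(0)$ and $\Gamma=\gamma(I-V)+\mu F(0)$.

For cocoercive operators, (L) and (K) merge into one condition on $Z=\Gamma^{-1}(0)$.

**(D)** $Z\ne\emptyset$, and $Z+\mathbb Ru=H$ whenever $\|y_n\|\to\infty$, $\Gamma y_n\to0$ and $y_n/\|y_n\|\rightharpoonup u$.

**Proposition 4.1.** *A cocoercive operator $\Gamma:H\to H$ is universally solvable if and only if it satisfies* (D).

*Proof.* Both statements hold for $\Gamma=0$, so assume $\Gamma\neq0$.

Let $\Gamma$ be universally solvable. Taking $C=H$ gives $Z\ne\emptyset$. Let $y_n$ and $u$ be as in (D). Theorem 3.1 and Lemma 3.2 give $u\neq0$, and Lemma 2.5 gives $\langle\Gamma w,u\rangle\le0$ for all $w$. By (L), every half-line with direction $u$ meets $Z$. Hence $Z+\mathbb Ru=H$.

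Conversely, assume (D) and fix $z\in Z$. Let $x+\mathbb R_+u$, with $\|u\|=1$, be a half-line that is not ascending. Lemma 2.5 with $e_n=u$ gives $Z+\mathbb R_+u\subset Z$. Applying (D) to $y_n=z+nu$, we see that the line $x+\mathbb Ru$ meets $Z$. So the half-line meets $Z$ too, and (L) holds.

If (K) failed, we could choose pairwise orthogonal $w_n$ with $\|w_n\|\ge n$ and $\langle\Gamma(z+w_n),w_n\rangle<1/n$. Cocoercivity gives $\Gamma(z+w_n)\to0$, while $(z+w_n)/\|z+w_n\|\rightharpoonup0$. Then (D) yields $Z=H$, which is excluded. So (K) holds, and Theorem 3.1 applies. ∎

For example, $I-P_\Pi$ satisfies (D) when $\Pi=\{(s,r)\in\mathbb R\times\ell^2:s\ge\|r\|^2\}$, since the only possible $u$ is $(1,0)$. It fails (D) when $\Pi$ is a half-plane in $\mathbb R^2$.

Now let $T:H\to H$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. Put $A=I-T$, and let $S$ be the solution set of $VI(\Gamma,\mathrm{Fix}(T))$. For $0<s<1$ and $0\le t<1$, the mapping (1.3) satisfies

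$$w-W_{s,t}w=Aw+s\Gamma w+s\mu(FTw-Fw)+st\gamma(Vw-fw).\tag{4.1}$$

By Lemma 2.3(iii), it is $(1-cst)$-Lipschitzian, where $c=\gamma(1-\rho)$. For $t>0$ it therefore has a unique fixed point $z_{s,t}$.

The explicit scheme is $z_{n+1}=W_nz_n$, with $W_n=W_{\lambda_n,\alpha_n}$. We assume that $\lambda_n,\alpha_n\in(0,1)$ satisfy conditions (i)–(iv) of [6, Theorem 4.1], that is,

$$\lambda_n,\alpha_n\to0,\qquad\sum\alpha_n\lambda_n=\infty,\qquad|\lambda_n-\lambda_{n-1}|+|\alpha_n\lambda_n-\alpha_{n-1}\lambda_{n-1}|=o(\alpha_n\lambda_n^2).\tag{4.2}$$

**Theorem 4.2.** *Fix $F,V,f,\mu,\gamma$ as above, sequences satisfying (4.2), and $z_0\in H$. The following are equivalent, where each of* (i)–(iv) *is required for every nonexpansive $T:H\to H$ with a fixed point.*

(i) *$S\neq\emptyset$.*

(ii) *For some $\varepsilon>0$ there is a bounded family $\{x_s:0<s\le\varepsilon\}$ with $x_s=W_{s,0}x_s$.*

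(iii) *For some $\varepsilon>0$ the family $\{z_{s,t}:0<s,t\le\varepsilon\}$ is bounded.*

(iv) *The sequence $\{z_n\}$ is bounded.*

(v) *$\mu F-\gamma V$ satisfies* (D).

*When these hold, every weak cluster point of $\{z_n\}$ lies in $S$.*

*Proof.* Statements (i) and (v) are equivalent by Proposition 4.1, since $T$ may be any projection $P_C$. Given $T$, fix $x\in\mathrm{Fix}(T)$ and put

$$d_n=\|z_{n+1}-z_n\|,\qquad R_n=\max_{k\le n}\|z_k-x\|.$$

We prove five claims.

(1) $d_n=o(\lambda_n)(1+R_n)$.

(2) (iii) implies (ii), and each of (ii) and (iv) implies (i).

(3) If $\mathrm{Fix}(T)$ meets $Z$, then the conclusions of (iii) and (iv) hold for $T$.

(4) If (v) holds and $\mathrm{Fix}(T)$ misses $Z$, there are $R,\delta,\varepsilon>0$ such that

$$\langle w-W_{s,t}w,w-x\rangle\ge s\delta/2\quad\text{for }\|w-x\|=R,\ 0<s,t\le\varepsilon.\tag{4.3}$$

(5) Inequality (4.3) implies the conclusions of (iii) and (iv) for $T$.

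**Proof of (1).** We adapt Step (3) in the proof of [6, Theorem 4.1]. All the mappings involved are Lipschitzian, so for a constant $L$,

$$\|W_nz_{n-1}-W_{n-1}z_{n-1}\|\le L(1+R_n)\big(|\lambda_n-\lambda_{n-1}|+|\alpha_n\lambda_n-\alpha_{n-1}\lambda_{n-1}|\big).$$

Hence $d_n\le(1-c\alpha_n\lambda_n)d_{n-1}+(1+R_n)\,o(\alpha_n\lambda_n^2)$. Put $q_n=d_n/(\lambda_n(1+R_n))$. The sequence $R_n$ is nondecreasing, and $\lambda_{n-1}/\lambda_n=1+o(\alpha_n\lambda_n)$. So for large $n$,

$$q_n\le(1-\tfrac c2\alpha_n\lambda_n)q_{n-1}+o(\alpha_n\lambda_n).$$

Lemma 2.4 gives $q_n\to0$.

**Proof of (2).** Under (iii), $z_{s,t}-W_{s,0}z_{s,t}\to0$ as $t\to0$ with $s$ fixed. By Lemma 2.3(i), any weak cluster point is a fixed point of $W_{s,0}$. This gives (ii).

Under (ii), or under (iv) together with (1), there are a bounded sequence $v_n$ and parameters $s_n,t_n\to0$ with $\|v_n-W_{s_n,t_n}v_n\|=o(s_n)$. From (4.1) we get first $Av_n\to0$, and then $s_n^{-1}Av_n+\Gamma v_n\to0$. For $y\in\mathrm{Fix}(T)$ we have $\langle Av_n,v_n-y\rangle\ge0$, so

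$$\langle\Gamma y,v_n-y\rangle\le\langle\Gamma v_n,v_n-y\rangle\le o(1).$$

By Lemma 2.3(i) and (ii), every weak cluster point of $v_n$ lies in $S$. This gives (i), and also the last assertion of the theorem.

**Proof of (3).** Let $p\in\mathrm{Fix}(T)\cap Z$ and $r=\|fp-Vp\|/(1-\rho)$. By (4.1),

$$\|W_{s,t}w-p\|\le(1-cst)\|w-p\|+cst\,r.$$

Thus $\|z_{s,t}-p\|\le r$ and $\|z_n-p\|\le\max\{r,\|z_0-p\|\}$.

**Proof of (4).** Here $\Gamma\ne0$, so $\Gamma$ satisfies (L) and (K). We claim that, for some $R,\delta>0$,

$$\langle Aw+\Gamma w,w-x\rangle\ge\delta\quad\text{for }\|w-x\|=R.\tag{4.4}$$

Otherwise there are $y_n=x+ne_n$ with $\|e_n\|=1$ and $\langle Ay_n+\Gamma y_n,e_n\rangle\le1/n$. Pass to a subsequence with $e_n\rightharpoonup u$. Both $A$ and $\Gamma$ are cocoercive and have zeros, so Lemma 2.5 shows that $\langle Ay_n,e_n\rangle\to0$ and $\langle\Gamma y_n,e_n\rangle\to0$. Lemma 3.2 gives $u\ne0$. By Lemma 2.5 again, $x+\mathbb R_+u$ lies in $\mathrm{Fix}(T)$ and is not ascending for $\Gamma$. By (L) it meets $Z$. This contradiction proves (4.4).

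For $\|w-x\|=R$, Lemma 2.3(i) gives

$$s\mu\kappa R\|Aw\|\le\tfrac14\|Aw\|^2+(s\mu\kappa R)^2\le\tfrac12\langle Aw,w-x\rangle+(s\mu\kappa R)^2.$$

Combine this with (4.1) and (4.4). For $s\le\frac12$ and a constant $L'$, we obtain

$$\langle w-W_{s,t}w,w-x\rangle\ge\tfrac12\langle Aw,w-x\rangle+s\langle\Gamma w,w-x\rangle-L's(s+t)\ge s\big(\delta-L'(s+t)\big).$$

This yields (4.3).

**Proof of (5).** Let $0<s,t\le\varepsilon$ and suppose that $\|z_{s,t}-x\|>R$. Let $w\in[x,z_{s,t}]$ satisfy $\|w-x\|=R$. Monotonicity of $I-W_{s,t}$ gives $\langle w-W_{s,t}w,w-x\rangle\le0$, contrary to (4.3). So $\|z_{s,t}-x\|\le R$.

Now suppose that $\{z_n\}$ is unbounded. Then $\|z_{n+1}-x\|>R_n$ for infinitely many $n$, and we consider only these $n$. By (1), $d_n=o(\lambda_n)\|z_{n+1}-x\|$. In particular $\|z_n-x\|>R$ eventually. Put

$$e=\frac{z_n-x}{\|z_n-x\|},\qquad e'=\frac{z_{n+1}-x}{\|z_{n+1}-x\|},\qquad w=x+Re.$$

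Then $\|e-e'\|\le2d_n/\|z_{n+1}-x\|=o(\lambda_n)$, and the points $W_nw$ stay bounded. Since $W_n$ is nonexpansive, (4.3) gives

$$\begin{aligned}\|z_{n+1}-x\|&=\langle W_nz_n-W_nw,e'\rangle+\langle W_nw-x,e'\rangle\\&\le\|z_n-x\|-R+\langle W_nw-x,e\rangle+o(\lambda_n)\\&=\|z_n-x\|-\langle w-W_nw,e\rangle+o(\lambda_n)\\&\le R_n-\lambda_n\delta/(2R)+o(\lambda_n).\end{aligned}$$

For large $n$ this contradicts $\|z_{n+1}-x\|>R_n$. ∎

**Remark 4.3.** Under (D), the hypotheses "$S\ne\emptyset$" and "$\{z_n\}$ is bounded" can be deleted from [6, Theorem 4.1]. If (D) fails, there is a projection $T$ for which both are false. Theorem 4.2 does not use the error bound (v) or the coupling condition (vi) of that theorem.

**Remark 4.4.** The operator $\mu F-\gamma V$ stays monotone up to $\gamma=\mu\eta$. At that value every Lipschitzian monotone $\Gamma$ occurs: take $F=\Gamma+I$, $V=I$ and $\mu=\gamma$. Theorem 3.1 still decides consistency there, but (D) does not. The rotation $\Gamma(a,b)=(-b,a)$ of $\mathbb R^2$ satisfies (D) and has no solution on $\{(a,1):a\ge0\}$. Theorem 4.2 is asserted only for $\gamma\le\tau$.

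## 5. APPLICATIONS

A convex combination of two nonexpansive mappings with fixed points may have none (see [4]). We can now identify the mappings for which this never happens.

**Theorem 5.1.** *Let $V:H\to H$ be nonexpansive and fix $t\in(0,1)$. The following are equivalent.*

(i) *$tV+(1-t)T$ has a fixed point for every nonexpansive $T:H\to H$ that has one.*

(ii) *$P_CV$ has a fixed point for every nonempty closed convex $C$.*

(iii) *$\mathrm{Fix}(V)\ne\emptyset$, and $\mathrm{Fix}(V)+\mathbb Ru=H$ whenever $\|y_n\|\to\infty$, $y_n-Vy_n\to0$ and $y_n/\|y_n\|\rightharpoonup u$.*

*Proof.* We may assume $V\neq I$. Put $\Gamma=I-V$ and $\lambda=t/(1-t)$. The fixed points of $P_CV$ are the solutions of $VI(\Gamma,C)$, so (ii) and (iii) are equivalent by Proposition 4.1. They imply (i), by Theorem 3.1(ii) with $A=\lambda^{-1}(I-T)$.

Assume (i), and let $z=tVz+(1-t)P_Cz$. Then $y=P_Cz$ equals $z+\lambda\Gamma z$. The Yosida approximation $\Gamma_\lambda=\Gamma(I+\lambda\Gamma)^{-1}$ therefore satisfies $-\lambda\Gamma_\lambda y=z-y\in N_Cy$. So $\Gamma_\lambda$ is universally solvable. It is cocoercive, has the same zeros as $\Gamma$, and satisfies $\|\Gamma_\lambda w\|\le\|\Gamma w\|$ for all $w$ (see [3, Chapter 23]). By Proposition 4.1 it satisfies (D), and hence so does $\Gamma$. ∎

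In the next two corollaries, $\Gamma$ is maximal monotone on $X$ with $\Omega\neq\emptyset$. The first gives the exact hypothesis for solvability with an arbitrary right-hand side.

**Corollary 5.2.** *The operator $\Gamma-b$ is universally solvable for every $b\in X^*$ if and only if* (K) *holds and $\langle y^*,u\rangle$, $y^*\in\Gamma y$, is unbounded above along every half-line $x+\mathbb R_+u\subset\Omega$.*

*Proof.* Condition (K) is unchanged by subtracting $b$, since $M$ may be replaced by $M\cap\ker b$. Sufficiency now follows from Theorem 3.1. For necessity, a solution for $\Gamma-b$ on the half-line satisfies $\langle y^*,u\rangle\ge\langle b,u\rangle$, and $b$ is arbitrary. To obtain (K), apply Theorem 3.1 to any $\Gamma-b$ that does not vanish on $\Omega$. ∎

A classical sufficient condition for solvability (see [14, 7]) is the boundedness of

$$\Lambda(x)=\{y:\langle y^*,y-x\rangle<0\text{ for some }y^*\in\Gamma y\}.$$

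**Corollary 5.3.** *If $\dim X<\infty$, then $\Gamma$ is universally solvable if and only if $\Lambda(x)$ is bounded for every $x\in\Omega$.*

*Proof.* If $VI(\Gamma,C)$ has no solution and $x\in C\cap\Omega$, the derivation of (3.5) with $A=N_C$ shows that $\Lambda(x)$ is unbounded.

Conversely, let $\Gamma$ be universally solvable, so that (L) holds. Suppose that $y_n=x+r_ne_n\in\Lambda(x)$, with $r_n\to\infty$, $\|e_n\|=1$ and $e_n\to u$. Then $x+\mathbb R_+u\subset\Omega$. For fixed $t$ and large $n$, monotonicity gives $\langle g^*,e_n\rangle<0$ for all $g^*\in\Gamma(x+te_n)$. Passing to the limit, we see that the half-line is not ascending. By Lemma 3.3, $x+tu\in\operatorname{int}Z$ for some $t$. Then $0\in\Gamma(x+te_n)$ for large $n$, a contradiction. ∎

In infinite dimension this condition is not necessary, even for positively homogeneous Lipschitzian operators.

**Example 5.4.** Let $H=\mathbb R\times\ell^2$, let $(e_n)$ be the standard basis of $\ell^2$, and let $D$ be the diagonal operator with $De_n=(1-n^{-2})e_n$. Define

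$$\Gamma(s,r)=(s-2\|Dr\|,\ r).$$

This operator is positively homogeneous and $3$-Lipschitzian. If $y-y'=(\sigma,h)\neq0$, then

$$\langle\Gamma y-\Gamma y',y-y'\rangle\ge(|\sigma|-\|Dh\|)^2+\|h\|^2-\|Dh\|^2>0,$$

so $\Gamma$ is strictly monotone. For $u\ne0$ we have

$$\langle\Gamma(x+tu),u\rangle\ge t\langle\Gamma u,u\rangle-3\|x\|\|u\|\to\infty\quad(t\to\infty).$$

Condition (K) holds with $x_0=0$ and $M=\{0\}\times\ell^2$, where $\langle\Gamma y,y\rangle=\|y\|^2$. By Corollary 5.2, $VI(\Gamma-b,C)$ has exactly one solution for every $b\in H$ and every nonempty closed convex $C$.

Nevertheless, for $y_n=n(1,e_n)$ and $x=(-1,0)$,

$$\langle\Gamma y_n,y_n\rangle=2,\qquad\langle\Gamma y_n,y_n-x\rangle=2+2/n-n.$$

Thus $\Gamma$ is not coercive, and $\Lambda(x)$ is unbounded.
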